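# The Computational Price of Distant Supervision for Event Forecasting with Correlated Multilingual Indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilingual event forecaster is trained on labels that say whether an event occurred, but not which language announced it. We ask how many extra samples this missing annotation costs a learner that must run in polynomial time. Suppose that each of $L$ languages contributes one of $V$ keywords, any trigger keyword causes an event, and labels are flipped at random. Exhaustive search reaches error $\epsilon$ with $\tilde O(V/\epsilon)$ samples, while existing efficient methods use $\tilde O(V/\epsilon^2)$. For every fixed $L\ge2$, we give a near-linear time algorithm that uses $\tilde O(V/\epsilon^{2-2/L})$ samples under arbitrary correlation among the languages. A second algorithm achieves the same bound for real-valued keyword scores when the languages are independent. The exponent is optimal for low-degree polynomials, and for all polynomial-time learners under the hypergraphic planted clique conjecture. Hence distant supervision is essentially free for two languages, and its polynomial cost begins with the third.

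## Introduction

Warnings of civil unrest can surface in any language spoken in a country, and event records rarely say which community gave the warning. Zhao, Wang, and Guo (2018) addressed this with distant-supervised heterogeneous multitask learning (DHML). Each language receives its own score, and only the largest score is compared with the label. From their generalization bound they inferred that additional languages call for additional samples. That bound concerns the global optimum of a nonconvex problem, so it does not say what a language costs an efficient learner. We determine this cost for keyword-indicator inputs, and find that the number of languages enters the *exponent* of the learning rate.

Several lines of work bear on the question. Under random label noise (Angluin and Laird 1988), empirical risk minimization needs $\tilde O(V/\epsilon)$ samples (Massart and Nédélec 2006). The best efficient distribution-free bound we know is $\tilde O(V/\epsilon^2)$, obtained by treating the target as a halfspace with margin $\Omega(V^{-1/2})$ (Diakonikolas et al. 2023). Multi-instance learning reduces to learning with one-sided noise when the instances are independent (Blum and Kalai 1998). For uniformly random inputs, our problem is a sampled form of planted dense subhypergraph recovery. The thresholds of that problem are known (Schramm and Wein 2022; Luo and Zhang 2022; Corinzia et al. 2022; Fu and Sohn 2026), and they suggest the exponent $2-2/L$. Agrimonti, Bressan, and d'Orsi (2025) allow an arbitrary host graph, but plant a linear-size clique at a random location.

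Multilingual data raise three difficulties that these results leave open. **1) Weak individual signals.** A harmless keyword reveals itself only when every other language is also harmless. **2) Translation correlation.** Keywords co-occur in arbitrary patterns, which may depend on the unknown triggers. **3) Graded indicators.** Real-valued scores create many nested planted sets. The contributions of this paper are as follows:

- **Design a distribution-free algorithm.** It uses $\tilde O(V/\epsilon^{2-2/L})$ samples and near-linear time (Theorem 1). This is $\tilde O(V/\epsilon)$ for two languages and $\tilde O(V/\epsilon^{4/3})$ for three. It also denoises the labels of any fixed list of inputs, with both the list and the triggers chosen adversarially.
- **Extend the rate to graded scores.** For independent languages, the same bound holds for arbitrary keyword scores and frequencies (Theorem 2).
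- **Show that the exponent is tight.** We adapt known lower-bound techniques to independent languages (Theorems 3 and 4). In this sense, no pattern of correlation makes triggers harder to learn than independence does.

## Problem Formulation

There are $L\ge2$ languages, each with at most $V$ keywords. A sample $e\in[n]$, such as a city on a given day, has an input $x_e=(x_{e,1},\dots,x_{e,L})$ with one keyword per language, and a label $Y_e\in\{0,1\}$. Given the inputs, the labels are independent and
$$\Pr(Y_e=1\mid x_e)=F(x_e),\qquad F(x)=\max_l f_l(x_l).\tag{1}$$
If each language had its own label with mean $f_l(x_l)$, averaging the labels of each keyword would give squared error $O(V/n)$. This is the benchmark for distant supervision.

Throughout, $L$ and the noise rate $\nu$ defined below are fixed. Constants $c,C$ may depend on them, and $\tilde O$ hides polylogarithmic factors. For the upper bounds we assume that $n\ge V$ and that $n$ exceeds a constant, since they are otherwise trivial. Put $\bar n=\min(n,V^L)$ and define $m_*$ by
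$$m_*^{L-1}=V^{L/2}\,\bar n^{L/2-1}.\tag{2}$$
Then $m_*\ge\max(V,\sqrt{\bar n})$ and
$$\frac{m_*}{n}=\min\Big\{\Big(\frac Vn\Big)^{\frac{L}{2L-2}},\ \frac{V^{L/2}}n\Big\}.$$
This is at most $\epsilon$ exactly when
$$n\ge n_*:=\min\{V/\epsilon^{2-2/L},\ V^{L/2}/\epsilon\}.$$

## Models

### Trigger and graded indicators

In the **trigger model**, $f_l$ takes the value $1-\nu$ on *triggers* and $\nu$ on *harmless* keywords, for a known $\nu\in(0,1/2)$. An input is *quiet* if all its keywords are harmless. We write $q(x)$ for the indicator of quiet inputs and put $\beta=1-2\nu$. The error of a forecaster $\hat q$ is $\Pr(\hat q(x)\ne q(x))$.

In the **graded model**, each $f_l$ is an arbitrary function into $[0,1]$, and the error is $\mathbb E(\hat F(x)-F(x))^2$.

### Relation to existing methods

1. **DHML.** Encode each keyword as an indicator vector with a bias coordinate. With the logistic link, DHML then has the form (1). Two topics already realize any score table $w_l$. The rows of its nonnegative orthonormal topic matrix can be the bias coordinate and the normalization of $w_l-c$, where $c<\min w_l$.
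2. **Multi-instance learning.** Any bag of at most $L$ keywords can be listed in $L$ slots, padded with a harmless blank. The trigger model therefore includes noisy monotone disjunctions on arbitrary $L$-sparse inputs.
3. **Decision lists and isotonic tensors.** The graded model is a special probabilistic decision list (Kearns and Schapire 1994), and a special isotonic tensor with unknown permutations (Pananjady and Samworth 2022).

## Parameter Optimization

### Efficient algorithm for correlated languages

**Theorem 1.** *In the trigger model there is an $\tilde O(n)$-time algorithm that outputs a set of triggers for each language, with the following guarantees.*

*(i) For every fixed list of inputs, the expected number of $e$ with $\hat q(x_e)\neq q(x_e)$ is $\tilde O(m_*)$.*

*(ii) For i.i.d. inputs from any distribution, the expected error is $\tilde O(m_*/n)$.*

The following five steps give the algorithm and its proof. Fix the inputs, and let $S\subseteq[n]$ be the set of quiet samples.

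**1. Clone the labels.**

We first trade signal strength for independent copies, as in the graph cloning of Brennan, Bresler, and Huleihel (2019).

**Lemma 1.** *For any $N$, the labels can be converted into independent variables $Z_e^{(1)},\dots,Z_e^{(N)}$, $e\in[n]$, of the form $1_S(e)+\xi_e^{(j)}$. Each $\xi_e^{(j)}$ is centered and bounded by $\lambda=N/\beta$.*

*Proof:* Let $P_\pm$ be the law of $N$ independent signs with mean $\pm1/\lambda$. Then
$$\frac{|P_+-P_-|}{P_++P_-}\le\tanh\big(N\operatorname{artanh}(1/\lambda)\big)\le N/\lambda=\beta .$$
So we can draw signs $\omega$ from the probability law
$$\frac{P_++P_-}2+\frac{1-2Y_e}{\beta}\cdot\frac{P_+-P_-}2 .$$
Averaged over $Y_e$, this is $P_+$ for $e\in S$ and $P_-$ otherwise. Set $Z_e^{(j)}=(1+\lambda\omega_j)/2$. □

A copy $Z^{(j)}$ is *fresh* if it has not been read. For a multilinear polynomial $P$ in the variables $\xi/\lambda$, let $\|P\|$ be the Euclidean norm of its coefficients. Put $\Lambda=3(5\ln n)^{L/2}$.

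**Lemma 2.** *If $\deg P\le L$, then $\mathbb EP^2\le\|P\|^2$ and $\Pr(|P|>\Lambda\|P\|)\le n^{-5}$.*

*Proof:* Round each $\xi/\lambda$ independently to a sign with that conditional mean. The signs are independent and uniform, and by Jensen's inequality the rounding does not decrease $\mathbb E|P|^t$ for $t\ge2$. Bonami's inequality bounds this moment, for uniform signs, by $(t-1)^{tL/2}\|P\|^t$ (O'Donnell 2014, Theorem 9.21). Take $t=2$ for the first claim. Take $t=5\ln n$ and apply Markov's inequality for the second. □

We always apply Lemma 2 to fresh copies, conditionally on the past.

**2. Clear harmless keywords.**

To *test* a set $A$ of samples, check with a fresh copy whether
$$\sum_{e\in A}Z_e>\Lambda\lambda\sqrt{|A|}.$$
If so, *clear* every keyword shared by all of $A$. Outside an event of probability $n^{-5}$, the test is accurate in two senses. It passes only if $A$ meets $S$, so the cleared keywords are harmless. It also passes whenever $|A\cap S|>2\Lambda\lambda\sqrt{|A|}$.

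At the start, for each input that occurs more than $4\Lambda^2\lambda^2$ times, test its occurrences and discard them. If that input is quiet, an accurate test clears all its keywords. At most $4\Lambda^2\lambda^2\bar n$ samples remain. A remaining sample is *open* until all its keywords are cleared.

**3. Find a weak direction.**

Testing single keywords works when there are many more than $\sqrt{Vn}$ quiet samples. The next lemma, which is the core of the paper, makes progress with far fewer.

**Lemma 3.** *There are $\gamma\in[c(\ln n)^{-C},1]$, not depending on $\lambda$, and $m_0\le C(\lambda\ln n)^Cm_*$ with the following property. Given $R\subseteq[n]$ with $|R|\le4\Lambda^2\lambda^2\bar n$, a near-linear time procedure reads at most $L^2+L+1$ fresh copies and returns $h:R\to[-1,1]$ with $\sum_Rh=0$. If $m=|S\cap R|$ satisfies*
$$m_0\le m\le4L\Lambda\lambda\sqrt{V|R|},\tag{3}$$
*then $\mathbb E\sum_{e\in S\cap R}h(e)\ge\gamma m$.*

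The idea is to reweight $R$, one language at a time, by the rate at which each keyword is quiet. The product of these weights is supported on $S$, which is too small to carry the original mass. Some reweighting must therefore lose mass, and that step distinguishes $S$ from $R$. The individual weights may be far too noisy to learn, but we need only their averages. The telescoping and pruning are modeled on sparse counting lemmas (Conlon, Fox, and Zhao 2015).

*Proof:* Write $\langle\cdot\rangle$ for the average over $R$. Assume (3). Through part (d), assume also that the deviation bounds of Lemma 2 hold. This fails with probability $O(n^{-4})$.

*(a) Normalization.* Compute $\hat m=\sum_RZ_e-\Lambda\lambda\sqrt{|R|}$, and return $h=0$ if $\hat m\le0$. We require $m_0\ge8\Lambda^2\lambda^2m_*$, which is at least $4\Lambda\lambda\sqrt{|R|}$. Then $m/2\le\hat m\le m$. Put $p=\hat m/|R|$.

*(b) Merging languages.* For a nonempty set $K$ of languages, let the class $[e]_K$ consist of the samples in $R$ that agree with $e$ on $K$. Round all class sizes down to powers of two. Let $(d_K)_K$ be the most common resulting profile, and let $E_0$ be the samples that have it. Then
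$$d_K\le|[e]_K|<2d_K\quad(e\in E_0),\qquad\langle1_{E_0}\rangle\ge\theta:=(1+\log_2n)^{-2^L}.$$
Define the noise levels $\sigma_K=\max\{1,\lambda/(p\sqrt{d_K})\}$. Partition the languages into blocks so as to minimize the product of the blocks' noise levels. Number the blocks $1,\dots,k$, and call their levels $\sigma_1,\dots,\sigma_k$.

For a single language $l$, at most $V$ classes cover $E_0$, so $d_{\{l\}}\ge\theta|R|/(2V)$. Compare with the partition into single languages, using (3) to bound the term $1$ in the maximum. This gives
$$\prod_{j=1}^k\sigma_j\le\Big(\frac{4L\Lambda\lambda\sqrt{V|R|/\theta}}{m}\Big)^L.\tag{4}$$

From now on $I,J,K$ denote sets of blocks, identified with their unions. Minimality of the partition gives
$$b_K:=\sigma_K\Big/\prod_{j\in K}\sigma_j\ge1,\qquad b_{\{j\}}=1.$$
The quantity $d_K\sigma_K^2=\max(d_K,\lambda^2/p^2)$ does not increase when $K$ grows. Hence, for disjoint $J$ and $K$,
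$$\frac{d_{K\cup J}}{d_K}\;b_{K\cup J}^2\prod_{j\in J}\sigma_j^2\le b_K^2.\tag{5}$$

*(c) Weights and their averages.* Let $r_j(e)$ be the average of $1_S/p$ over $[e]_j$. If $g$ is constant on the classes of block $j$, then
$$\sum_{S\cap R}g=\hat m\langle r_jg\rangle.\tag{6}$$
In particular $\langle r_j\rangle\le2$. For $E\subseteq E_0$ and disjoint $I,K$ with $K\ne\emptyset$, define
$$G_{I|K}(e)=\text{the average of }\ 1_E\prod_{j\in I}r_j\ \text{ over }[e]_K .$$
Replace $1_S$ by a fresh copy, using a different copy for each block. This gives $\hat r_j=r_j+\zeta_j$ and an unbiased estimate $\hat G_{I|K}$. For $e\in E_0$ we have $\|\zeta_j(e)\|\le\sigma_j$.

Put $B=16\cdot3^L\Lambda/\theta$. Call $E$ *$i$-regular* if $G_{I|K}\le3B^{|I|}b_K$ everywhere, for all $I,K$ with $|I|\le i$. Every $E$ is $0$-regular, and regularity passes to subsets. We claim that if $E$ is $(i-1)$-regular and $|I|=i$, then
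$$\Lambda\,\|\hat G_{I|K}(e)-G_{I|K}(e)\|\le B^ib_K.\tag{7}$$

Both terms vanish unless $[e]_K$ meets $E$. If it does, their difference equals
$$\sum_{\emptyset\ne J\subseteq I}\ \sum_{A}\frac{|A|}{|[e]_K|}\,G_{I\setminus J\,|\,K\cup J}(A)\prod_{j\in J}\zeta_j(A),$$
where $A$ runs over the $(K\cup J)$-classes inside $[e]_K$ that meet $E$. A noise monomial determines $J$ and one class of each block in $J$, so it determines $A$. Different pairs $(J,A)$ therefore contribute disjoint sets of monomials. Also,
$$\sum_A\big(|A|/|[e]_K|\big)^2\le2d_{K\cup J}/d_K.$$
By regularity and (5), the squared norm is at most $2^{L+1}(3B^{i-1}b_K)^2$. This proves (7).

*(d) Pruning.* Start from $E=E_0$, and use fresh copies at every stage. At stage $0$, delete each $e$ with $\hat r_j(e)>2B\sigma_j$ for some $j$. The survivors satisfy
$$r_j\le3B\sigma_j\quad\text{for all }j.\tag{8}$$
A deleted sample has some $r_j>B$. By Markov's inequality, at most a $2L/B$ fraction of $R$ is deleted.

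At stage $i=1,\dots,k-1$, compute all $\hat G_{I|K}$ with $|I|=i$ for the current $E$. Then delete each $e$ for which one of them exceeds $2B^ib_K$. By (7), the new set is $i$-regular, and a deleted sample had some $G_{I|K}>B^i$. For any $j\in I$,
$$\langle G_{I|K}\rangle=\langle r_j\,G_{I\setminus\{j\}|\{j\}}\rangle\le6B^{i-1}.$$
So each pair $(I,K)$ deletes at most a $6/B$ fraction of $R$. There are at most $3^L$ pairs over all stages. The final set is therefore $(k-1)$-regular and has $\langle1_E\rangle\ge\theta/2$.

*(e) Telescoping.* For the final $E$, put $M_j=\langle1_E\,r_1\cdots r_j\rangle$, so that $M_0\ge\theta/2$. If $r_1(e)\cdots r_k(e)>0$, every keyword of $e$ occurs in a quiet sample, and so $e$ is quiet. By (8), (4), and (2),
$$M_k\le\frac m{|R|}\Big(\frac{12BL\Lambda\lambda\sqrt{V|R|/\theta}}m\Big)^L\le C(\lambda\ln n)^C\Big(\frac{m_*}m\Big)^{L-1}.$$
Choose $m_0$ large enough that this is at most $\theta/4$.

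With fresh copies compute
$$H=\sum_{j=1}^k\hat G_{\{1,\dots,j-1\}|\{j\}}.$$
Unbiasedness and (6) give
$$\mathbb E\sum_{S\cap R}(\langle H\rangle-H)=\sum_{j=1}^k(mM_{j-1}-\hat mM_j)\ge m(M_0-M_k)\ge\frac{m\theta}4 .$$
Return $h=(\langle H\rangle-H)/(2B^L)$ if $\max_R|H|\le B^L$, and $h=0$ otherwise.

Since $4LB^{L-1}\le B^L$, regularity and (7) give $\mathbb EH(e)^2\le B^{2L}$. They also show that the second case has probability $O(n^{-4})$. By Cauchy–Schwarz, that case changes $\mathbb E\sum_{S\cap R}h$ by $O(mn^{-2})$. Earlier failures change it by $O(mn^{-4})$. The lemma follows with $\gamma=\theta/(16B^L)$. All class averages can be computed by sorting. □

**4. Boost the weak directions.**

We group samples by their current score, in the manner of martingale boosting (Long and Servedio 2005). Run $\lceil\log_2n\rceil$ epochs, each of $T=\lceil576\gamma^{-2}\ln n\rceil$ rounds. An epoch starts with all scores $s_e=0$. In each round, partition the open samples by $\lfloor s_e\rfloor$ into at most $3T$ regions. For each region $R$:

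- add the output $h$ of Lemma 3 to the scores;
- test $\{e\in R:x_{e,l}=v\}$ for every $l$ and $v$ for which this set is nonempty.

The regions of a round share their copies, so $N=1+(L+1)^2T\lceil\log_2n\rceil$ copies suffice. This choice is not circular, because $\gamma$ does not depend on $\lambda$. Thus $\lambda$ is polylogarithmic, $m_0=\tilde O(m_*)$, and the running time is $\tilde O(n)$. At the end, declare every uncleared keyword a trigger.

*Proof of Theorem 1(i):* Let $c_R$ count the quiet samples of $R$ that close during the round. Conditionally on the past,
$$\mathbb E\Big[\sum_{S\cap R}h+8c_R\Big]\ge\gamma m-2m_0.\tag{9}$$
For $m<m_0$ this follows from $|h|\le1$, and under (3) it follows from Lemma 3. In the remaining case, suppose that the tests are accurate. By Cauchy–Schwarz, the sets that fail contain at most $2L\Lambda\lambda\sqrt{V|R|}<m/2$ quiet samples. Thus $\mathbb Ec_R\ge m/4$, which gives (9).

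Next we show that no score becomes large. Let $\kappa=\sqrt{\ln n/(4T)}\le1/2$. Within a region, let $a_e\in[0,1)$ be the fractional part of $s_e$. Since $\sum_Rh=0$,
$$\sum_R\exp(\kappa(a_e+h(e)))\le\sum_R(1+\kappa a_e+4\kappa^2)\le(1+4\kappa^2)\sum_R\exp(\kappa a_e).$$
So an epoch ends with $\sum_e\exp(\kappa s_e)\le n\exp(4\kappa^2T)$, and every $s_e$ is at most $4\sqrt{T\ln n}$.

Let $u$ and $u'$ count the open quiet samples before and after an epoch. Summing (9) over regions and rounds yields
$$(4\sqrt{T\ln n}+8)\,u\ge\gamma T\,\mathbb Eu'-6T^2m_0.$$
Hence $\mathbb Eu'\le u/2+6Tm_0/\gamma$. After the last epoch, the expected number of open quiet samples is at most $1+12Tm_0/\gamma=\tilde O(m_*)$. With probability at least $1-1/n$ all tests are accurate, and then these samples are the only mistakes. □

**5. Generalize to new inputs.**

*Proof of Theorem 1(ii):* There are at most $2^{LV}$ possible outputs $g$. If $g$ has error $\epsilon_g$, its number $W_g$ of disagreements with $q$ on the sample is binomial, and $\mathbb E\exp(n\epsilon_g/2-W_g)\le1$. By Jensen's inequality, $\mathbb E\max_g(n\epsilon_g/2-W_g)\le LV\ln2$. Combine this with part (i) and $V\le m_*$. □

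### Efficient algorithm for graded indicators

**Theorem 2.** *In the graded model, let the inputs be i.i.d. from an unknown product distribution $\pi$. An $\tilde O(n)$-time algorithm returns $\hat F=\max_l\hat f_l$ with $\mathbb E(\hat F(x)-F(x))^2=\tilde O(m_*/n)$.*

*Proof:* Use $L+2$ batches of $n_1=\lfloor n/(L+2)\rfloor$ samples, and put $\Gamma=C\ln n$. For large $C$, the Chernoff and Hoeffding bounds below hold together with probability $1-1/n$.

*Algorithm.* With the first batch, ignore keywords seen fewer than $\Gamma$ times, and group the other keywords of each language by dyadic ranges of their counts. The ignored keywords have total probability $\tilde O(V/n)$. Within a group, probabilities differ by a factor of at most $8$. A *cell* is a product of one group per language, so there are $O(\log^Ln)$ cells.

For a box $A=\prod_lA_l$, its $(l,v)$-*slice* is obtained by replacing $A_l$ with $\{v\}$. Let $g$ be the mean of $F$ on a slice. Let $\hat g$ be the mean label of a new batch on it, and put $w=\min\{1,\sqrt{\Gamma/\text{count}}\}$. An empty slice has $\hat g=0$ and $w=1$. For all slices and single points used below,
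$$|\hat g-g|\le w\le\sqrt{2\Gamma/(n_1\pi(\text{slice}))}.\tag{10}$$

Let $\mathcal A_0$ be the set of cells. For $i=1,\dots,L$, build $\mathcal A_i$ with a new batch as follows. For each $A\in\mathcal A_{i-1}$, each language $l$, and each $2^j\le|A_l|$, include the box that keeps only the $2^j$ keywords of $A_l$ with the smallest slice means $\hat g$. Each family has polylogarithmic size.

With the last batch, let $\hat f_l(v)$ be the least value of $\hat g+w$, capped at $1$. The minimum runs over the $(l,v)$-slices of boxes in $\mathcal A_L$ and over the single points with $x_l=v$. Only observed points need to be examined, so the time is $\tilde O(n)$. Every such set has $g\ge f_l(v)$, and therefore $\hat F\ge F$.

*Pointwise error.* Fix a cell $Q=\prod_lQ_l$ of probability $\mu$ and a point $x\in Q$. Let $t=F(x)$, and let $a_l$ be the fraction of keywords of $Q_l$ with $f_l\le t$. Order the languages so that $a_1\le\dots\le a_L$, and put
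$$a=\prod_la_l,\qquad\eta^2=\frac{2\cdot16^L\Gamma V}{n_1\mu},\qquad\Delta=\frac{3\cdot8^L\eta}{a^{1-1/L}}.$$
Since $a_i$ is the least of $a_i,\dots,a_L$ and $1/2\le1-1/L$,
$$\sqrt{a_1\cdots a_{i-1}}\;a_{i+1}\cdots a_L\ge a^{1-1/L}.\tag{11}$$

We claim that $\mathcal A_i$ contains a box $A\subseteq Q$ such that:

- $A_l=Q_l$ for $l>i$;
- $|A_l|\ge a_l|Q_l|/2$ and $f_l\le t+i\Delta$ on $A_l$, for $l\le i$.

For $i=0$ take $Q$. Given such a box for $i-1$, consider its slices in language $i$ at keywords of $Q_i$. By (10), their widths are at most $\eta/\sqrt{a_1\cdots a_{i-1}}$. By independence, the other languages have the same law on every slice. With probability at least $8^{-L}a_{i+1}\cdots a_L$, their scores are all at most $t+(i-1)\Delta$.

So if $f_i(v)\le t$ and $f_i(v')>t+i\Delta$, the slice mean at $v'$ exceeds that at $v$ by at least $8^{-L}\Delta\,a_{i+1}\cdots a_L$. By (11), this is more than twice the width, so $v$ is ranked before $v'$. Keeping the largest $2^j\le a_i|Q_i|$ proves the claim.

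For the resulting box in $\mathcal A_L$, each $(l,x_l)$-slice has $g\le t+L\Delta$ and $w\le\eta/\sqrt a\le\Delta/2$. The single point $x$ has $g=t$ and $w\le\eta V^{(L-1)/2}$. The error is also at most $1$. These three bounds combine into
$$(\hat F(x)-F(x))^2\le C\eta^2\max(a,u_0)^{-(2-2/L)},\qquad u_0=\max\{V^{-L/2},\eta^{L/(L-1)}\}.$$

*Averaging.* The number $a$ is the fraction of points of $Q$ with $F\le F(x)$. For uniform $x\in Q$, it therefore satisfies $\Pr(a\le u)\le u$. On $Q$, the measure $\pi$ is at most $8^L\mu$ times the uniform law. So the cell contributes at most
$$C\mu\eta^2u_0^{-(1-2/L)}\int_0^1\frac{du}{\max(u,u_0)}\le C(1+\ln V)\,\mu\min\{\eta^2V^{L/2-1},\ \eta^{L/(L-1)}\}.$$
Now $\mu\eta^2=\tilde O(V/n)$ and $\mu\eta^{L/(L-1)}\le(\mu\eta^2)^{L/(2L-2)}$. Summing over the cells proves the theorem. □

## Theoretical Properties

For $L=2$, the bound $\tilde O(V/\epsilon)$ matches the usual $\Omega(V/\epsilon)$ lower bound for classes of VC dimension at least $V$. For larger $L$ we give two computational lower bounds. Both use triggers and independent languages, so both apply to the settings of Theorems 1 and 2. The first adapts the cumulant method of Schramm and Wein (2022).

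**Theorem 3.** *Let $D\ge1$, $V\ge4LD$, and $0<\epsilon\le1/8$. There are a product distribution on vocabularies of size at most $V+1$ and a prior on the triggers for which the following holds. Let $\hat q$ be any polynomial of degree at most $D$ in the labels, with coefficients depending arbitrarily on the training and test inputs. If $n\le c\,n_*/D^{L/2+2}$, then $\mathbb E(\hat q-q(x))^2\ge\epsilon$.*

*Proof:* Define $\rho$ by $\rho^L=\max\{2\epsilon,(LD/V)^{L/2}\}\le1/4$, and put $\mu=2\epsilon/\rho^L$. In each language, make each of $V$ keywords harmless independently with probability $\rho$. Inputs are uniform, except that language 1 shows an extra known trigger with probability $1-\mu$.

Give the test input index $0$. Condition on all inputs, and suppose that the test input avoids the extra trigger. Write $q_e=q(x_e)$ and $Z_e=(1-\nu-Y_e)/\beta$, and let superscripts denote products over sets. Given the triggers, $Z_e$ has mean $q_e$ and variance $\tau^2=\nu(1-\nu)/\beta^2$. Define $\kappa_A$ for $A\subseteq[n]$ recursively by
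$$\mathbb E[q_0q^A]=\sum_{A'\subseteq A}\kappa_{A'}\,\mathbb E[q^{A\setminus A'}],\tag{12}$$
and put
$$\psi=\sum_{|A|\le D}\kappa_A\tau^{-2|A|}(Z-q)^A.$$
By (12), $\mathbb E[\psi Z^A]=\mathbb E[q_0Z^A]$ for $|A|\le D$. These monomials span the allowed polynomials, so
$$\mathbb E(\hat q-q_0)^2\ge\rho^L-\mathbb E\psi^2=\rho^L-\sum_{|A|\le D}\kappa_A^2\tau^{-2|A|}.\tag{13}$$

Three facts follow from (12) by induction on $|A|$.

- If a sample of $A$ shows the extra trigger, then $\kappa_A=0$.
- Join samples that share a keyword. If $A\cup\{0\}$ is disconnected, then $\kappa_A=0$. Indeed, by independence, the subsets of the component of $0$ already account for the left side of (12).
- If $|A|=a$ and $A\cup\{0\}$ uses $v$ distinct keywords, then $|\kappa_A|\le(a+1)^a\rho^v$. This uses $1+\sum_{j<a}\binom aj(j+1)^j\le(a+1)^a$.

Now average over the inputs. A connected set can be listed, starting from $0$, so that each sample shares a keyword with an earlier one. Give each new keyword weight $\rho^2$. Each added sample has at most $n$ possible indices and expected weight at most
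$$\mu L\frac DV\Big(\rho^2+\frac DV\Big)^{L-1}\le\frac{3\mu LD\rho^{2L-2}}V .$$
The expected sum in (13) is therefore at most $\rho^{2L}\sum_{a\ge0}z^a$, where
$$z=\frac{3L(D+1)^3n\mu\rho^{2L-2}}{\tau^2V}\le\frac{CD^{L/2+2}\,n}{n_*}\le\frac12 .$$
The error is at least $\mu(\rho^L-2\rho^{2L})\ge\mu\rho^L/2=\epsilon$. □

The second bound covers all polynomial-time learners. It assumes the *hypergraphic planted clique conjecture* (Luo and Zhang 2022), in the following form. Fix $L\ge3$ and $\delta\in(0,1/2)$, and consider a random $L$-uniform hypergraph on $N$ vertices with edge probability $1/2$. No randomized polynomial-time test detects a clique planted on $k=\lfloor N^{1/2-\delta}\rfloor$ random vertices, with its two error probabilities summing to at most $1/3$ for all large $N$.

**Theorem 4.** *Assume the conjecture, and let $L\ge3$ and $0<\alpha<2-2/L$. There is a constant $\nu<1/2$ for which no polynomial-time learner, with an efficiently evaluable output, attains expected error $\epsilon$ from $O(V/\epsilon^\alpha)$ samples for all $V$ and $\epsilon$. This holds even for uniform inputs.*

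*Proof:* Take $L$ disjoint groups of $V=\lfloor N/L\rfloor$ vertices as vocabularies, and call the clique vertices harmless. With high probability, the quiet inputs form at least a fraction $\mu=(k/2N)^L$ of all inputs. Put $\epsilon=\mu/100$. Since $1+\alpha L/2<L$, a small enough $\delta$ makes the sample size $n\le V^{L-c}$.

Draw $n$ uniform inputs. With high probability, none occurs more than $t=\lceil L/c\rceil$ times. Choose $\nu<1/2$ with $((1-\nu)/\nu)^t\le2$. For each sampled input, draw $t$ labels from $\mathrm{Ber}(\nu)^{\otimes t}$ if it is a hyperedge. Otherwise draw them from the probability law $2\,\mathrm{Ber}(1-\nu)^{\otimes t}-\mathrm{Ber}(\nu)^{\otimes t}$. Given a planted clique, these labels follow the trigger model exactly.

Run the learner, and let $W$ be the set of unsampled inputs that it predicts to be quiet. Report a clique if $|W|\ge\mu V^L/2$ and at least three quarters of $W$ are hyperedges.

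Suppose that there is a clique. With probability $0.9-o(1)$, the learner errs on at most $0.1\mu V^L$ inputs, and only an $o(1)$ fraction of the quiet inputs is sampled. The test then reports it. If there is no clique, the hyperedge indicators on $W$ are independent fair bits. Since $\mu V^L\to\infty$, a false report has probability $o(1)$. This contradicts the conjecture. □

## Conclusions

For keyword indicators in $L$ languages, efficient learning under distant supervision has accuracy exponent $2-2/L$, against exponent $1$ with language-wise labels. The upper bound is unconditional and is reached in near-linear time. It holds for triggers under every correlation pattern, and for graded scores under independence. Its optimality is proved for low-degree polynomials and is conditional for general algorithms.

We have not determined the rate when scores are graded and languages are also correlated, nor for general keyword-count vectors. The logarithmic factors grow quickly with $L$, and the algorithms have not been evaluated experimentally.
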